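# On the Power of Depth with Monotone Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

On normalized data, any kernel of an infinitely wide, deep, fully-connected network can be reproduced by one hidden layer with a suitable activation function. We show that this equivalence fails if activations must be monotone, even when no other condition beyond square integrability is imposed. For every $L$, there is a network with $L+1$ monotone hidden layers whose NNGP kernel is not a limit of NNGP kernels of networks with $L$ such layers. We then determine the depth needed to approximate the NNGP kernels of *all* networks with monotone activations. For relative error $\epsilon$ in squared feature distances, at input correlations of at least $-1+\epsilon$, it is $\exp(\epsilon^{-1/2+o(1)})$. The same lower bound holds for uniform approximation of normalized neural tangent kernels.

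## 1 Introduction

An infinitely wide fully-connected network (FCN) is described by its neural network-Gaussian process (NNGP) kernel and its neural tangent kernel (NTK) [1–3]. Simon, Anand and DeWeese [4] proved that, for data on a sphere, depth does not enlarge the set of achievable kernels, because the choice of activation gives one hidden layer all the freedom it needs. They also observed that none of the activations they engineered is monotone.

ReLU, erf, tanh, softplus and ELU are all monotone. Call an FCN *monotone* if each of its activations is monotone; its weights remain Gaussian. The observation in [4] suggests three questions:

1. What does monotonicity imply about a kernel?
2. Does the collapse of depth survive for monotone networks, perhaps at a depth greater than one?
3. If not, how deep must a monotone network be to imitate all deeper ones approximately?

*We find a constraint on Taylor coefficients that loosens with depth, show that no finite depth suffices, and show that the depth needed for approximate imitation is exponential in a power of the inverse error.*

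### 1.1 Summary of Contributions

All results concern infinite width, normalized data, and kernels scaled to equal 1 on the diagonal. The approximating network may choose a different monotone activation, weight variance and bias variance in each layer.

We first show that a monotone network cannot place appreciable weight on an isolated high degree unless its depth is exponential in that degree (Proposition 1). A sharp form of the same argument shows that each additional layer enlarges the closure of the set of NNGP kernels (Theorem 1).

We then give explicit networks of depth at most $L^{1+\eta}$, for any fixed $\eta>0$, that depth $L$ cannot approximate to better than $(\log L)^{-2-o(1)}$ (Theorem 2). Here the error is relative error in squared feature distances for the NNGP kernel, and uniform error for the NTK.

Finally, we show that the exponent 2 is optimal for NNGP kernels at correlations of at least $-1+\epsilon$. On that range, any monotone network can be compressed to $\exp(O(\epsilon^{-1/2}))$ monotone layers with relative error $\epsilon$ (Theorem 3).

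### 1.2 Related work

The correspondence between Hermite coefficients and kernels is due to Daniely, Frostig and Singer [1]. The later version [5] of [4] realizes every admissible kernel as the NTK of a fully trained shallow network. Liang and Tran-Bach [6] interpret deep kernels as branching processes and compress them to a single unrestricted activation. We use their probabilistic viewpoint.

Bietti and Bach [7] show that deep and shallow ReLU kernels have essentially the same reproducing kernel Hilbert space. Holzmüller and Schölpple [8] extend this to many activations, and find that the space does depend on depth for polynomial and discontinuous ones. Those comparisons fix the activation, whereas our shallower network may redesign it. Other depth separations count neurons [9] or random features [10]; here both are unlimited.

Ref. [11] uses the positive correlation of increments of monotone units to exclude certain covariances on the line. The spherical analogue, $K'\ge0$, holds at every depth and so cannot separate depths. We know of no earlier depth separation for kernels that holds against all monotone activations.

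Several of our tools are classical. The decomposition of $K'$ below is the spine decomposition of a size-biased branching process [12]. Lemma 4 combines test functions with double zeros, familiar from the super-resolution of positive measures, with the Blaschke products used in proofs of Müntz's theorem. Proposition 2 uses Trotter splitting. Nearly linear activations also appear in deep kernel shaping [13].

## 2 Theoretical Results

### 2.1 Notation

**Assumption 1.** All inputs have squared norm equal to the input dimension.

Kernels are then functions of the input correlation $\xi\in[-1,1]$. Write $[K]_k$ for the coefficient of $\xi^k$ in $K$. By a *kernel* we mean a nonconstant power series with nonnegative coefficients summing to 1. It is therefore a probability generating function (pgf).

Let $h_k$ be the orthonormal Hermite polynomials for the standard Gaussian measure. For standard Gaussians $G,G'$ of correlation $\xi$,
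$$\tau_\phi(\xi)\equiv\mathbb E[\phi(G)\phi(G')]=\sum_k\langle\phi,h_k\rangle^2\xi^k .$$
If $\tau_\phi'(1)<\infty$, then $\phi$ has a square-integrable weak derivative and $\tau_\phi'=\tau_{\phi'}$ [1].

A *monotone layer* is a kernel $\tau_\phi$ with $\phi$ nondecreasing. A monotone network with $L$ hidden layers has normalized NNGP kernel $F_L$, where
$$F_0(\xi)=1-u_0+u_0\xi,\qquad F_l=f_l\circ F_{l-1},$$
$u_0\in(0,1]$, and $f_1,\dots,f_L$ are monotone layers. This covers arbitrary weight and bias variances. Scales and signs are absorbed into the activations, the first bias determines $u_0$, and each later bias is absorbed by adding a constant to the preceding activation. Let $\mathcal M_L$ be the set of these kernels.

With layerwise learning rates $\lambda_l\ge0$, the usual recursion [3] makes the NTK proportional to
$$\sum_{l=0}^L\lambda_lT_l,\qquad T_l=F_l\prod_{j=l+1}^L f_j'\circ F_{j-1}.$$
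The standard NTK has all $\lambda_l=1$. Let $\mathcal T_L$ consist of the nonzero sums of this form that are finite at $\xi=1$, normalized there. Since $T_L=F_L$, we have $\mathcal M_L\subset\mathcal T_L$. Both sets increase with $L$, because the identity is a monotone layer.

The squared feature distance under $K$ is $2(1-K)$. We define the *distortion* between two kernels on a set $I$ as
$$\Delta_I(K,\tilde K)=\sup_{\xi\in I}\left|\log\frac{1-\tilde K(\xi)}{1-K(\xi)}\right|.$$
The letters $c,C$ denote positive constants that may change from line to line.

**Hermite facts** [14, 15]. The zeros of $h_k$ lie in $|x|<2\sqrt k$, and Cramér's inequality states that $|h_k(x)|\le Ce^{x^2/4}$. The functions $e_k=(2\pi)^{-1/4}e^{-x^2/4}h_k$ are orthonormal in $L^2(dx)$. For $x=\sqrt{4k+2}\cos\vartheta$, the Plancherel–Rotach formula [14, Theorem 8.22.9] states that
$$e_k(x)=(\pi\sqrt k\sin\vartheta)^{-1/2}\Big\{\sin\Big[\tfrac{2k+1}{4}(\sin2\vartheta-2\vartheta)+\tfrac{3\pi}4\Big]+O(1/k)\Big\},$$
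uniformly for $\vartheta$ in compact subsets of $(0,\pi)$. On such sets the phase has $x$-derivative of order $\sqrt k$. Integrating gives two consequences.

- **(H1)** $\int_{-R}^Re_k^2\,dx\ge c\min(1,R/\sqrt k)$ for all $R,k\ge1$.
- **(H2)** For fixed $\kappa\in(0,2)$ and all large $k$, the positive and negative parts of $e_k$ each have norm at least $c_\kappa>0$ on $x\ge\sqrt{2\kappa k}$.

The half-line in (H2) has Gaussian measure at most $e^{-\kappa k}$. For even $r\ge2$, put $\mu_r=1/|\min h_r|$. The minimum is attained at a zero of $h_{r-1}$, so Cramér's inequality and (H2) give
$$ce^{-2r}\le\mu_r^2\le Ce^{-3r/2}.\tag{1}$$

### 2.2 A constraint on the kernels of monotone networks

The starting point is that a nonnegative function cannot be close to a Hermite polynomial of positive degree. Call an integer random variable $B$ *admissible* if its pgf is proportional to an average of series $\tau_g$ with $g\ge0$.

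**Lemma 1.** There is $c_0\in(0,1)$ such that every admissible $B$ and every $r\ge1$ satisfy:

(a) $P(B=r)\le1-c_0$.

(b) $P(B=r)\le C_\kappa P(B\notin\{0,r\})+C_\kappa e^{-\kappa r}$ for each $\kappa\in(0,2)$.

(c) $P(B=r)\le(1+\eta)\mu_r^2+e^rP(B\notin\{0,r\})$ for each $\eta>0$, provided $r$ is even and $r\ge r_0(\eta)$.

**Proof.** Write $g=\alpha+\beta h_r+R\ge0$ with $R\perp h_0,h_r$. The three probabilities of $B=0$, $B=r$ and $B\notin\{0,r\}$ are proportional to the averages of $\alpha^2$, $\beta^2$ and $\|R\|^2$.

Wherever $\beta h_r<0$, we have $|\beta h_r|\le\alpha+R$. By (H2), the norms of the positive and negative parts of $h_r$ are bounded below uniformly in $r\ge1$. Hence $c|\beta|\le\|\alpha+R\|$, which gives (a).

For large $r$, restricting to $x\ge\sqrt{2\kappa r}$ gives $c_\kappa|\beta|\le\alpha e^{-\kappa r/2}+\|R\|$. Squaring and averaging gives (b). For bounded $r$, (b) holds by enlarging $C_\kappa$.

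For (c), write $h=h_r$ and $\mu=\mu_r$, and let $x_*\ge0$ minimize $h$. For large $r$, Cramér's inequality and (1) give $x_*\ge1$. Since $h''-xh'+rh=0$, Sonin's function $h^2+h'^2/r$ has derivative $2xh'^2/r\ge0$ on $x\ge0$. Thus $|h'|\le\sqrt r/\mu$ on $[0,x_*]$. For fixed $t\in(0,1)$, it follows that
$$h\le-(1-t)/\mu\quad\text{on }[x_*-t/\sqrt r,\,x_*].$$
At the largest zero $x_1$ of $h$, the same monotonicity gives $h'(x_1)\ge\sqrt r/\mu$. As $h$ is convex beyond $x_1$, we have $h\ge1/\mu$ on $[x_1+1,x_1+2]$.

Both intervals have Gaussian measure at least $e^{-2r-O(\sqrt r)}$. Averaging $g\ge0$ over the one on which $\beta h\le0$ yields
$$(1-t)|\beta|/\mu\le\alpha+e^{r+O(\sqrt r)}\|R\|.$$
Square this using $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$, take $t$ small, and apply (1). ∎

We pass from one layer to a network by two constructions.

**Decomposition.** Write $F_j=1-u_j+u_jF_j^\circ$, where $u_j=1-F_j(0)>0$. Then $F_j^\circ$ is the pgf of a variable $Z_j\ge1$. If $f_j=\tau_\phi$ and $f_j'(1)<\infty$, then
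$$f_j'(1-u+u\xi)=\mathbb E_G\,\tau_{g_G}(\xi),\qquad g_G(z)=\phi'(\sqrt{1-u}\,G+\sqrt u\,z)\ge0.$$
Hence $f_j'\circ F_{j-1}$ is proportional to the pgf of a variable $Y_j$, the sum of $B_j$ independent copies of $Z_{j-1}$, where $B_j$ is admissible. We take the $Y_j$ independent. Note that $\mathbb E(-1)^{Y_j}\ge0$, since $\tau_{\phi'}\ge0$ on $[-1,1]$.

**Tilting.** For $s\in(0,1)$ we have $\tau_\phi(s\xi)=\tau_\psi(\xi)$, where $\psi(z)=\mathbb E\,\phi(\sqrt s\,z+\sqrt{1-s}\,G)$ is again nondecreasing. So for $\rho\in(0,1)$, the kernels $F_j(\rho\xi)/F_j(\rho)$ come from another monotone network, whose layers all have finite derivative at 1. By the chain rule, $F_l'(\rho\xi)/F_l'(\rho)$ is the pgf of $Y=Y_1+\dots+Y_l$ in that network. Thus
$$P(Y=k-1)\propto k\rho^k[F_l]_k.\tag{2}$$
For $\rho=e^{-1/n}$, the weight $k\rho^k$ is largest at $k=n$.

In the next two lemmas, $Y$ is the sum of any subset of the $Y_j$ of a monotone network.

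**Lemma 2.** Let $c_1=c_0/24$.

(a) $P(Y=m)\le1-c_1$ for every $m\ge1$.

(b) A sum of $k\ge1$ independent copies of $Z_j$ takes any given value $m\ne k$ with probability at most $1-c_1$.

**Proof.** Suppose a sum of independent integer variables $X_i$ has an atom of mass at least $1-t$. Lévy's inequality for symmetric summands [16, Proposition 2.3], applied with independent copies $X_i'$, gives
$$P(X_i\ne X_i'\text{ for some }i)\le2P\Big(\sum X_i\ne\sum X_i'\Big)\le4t.$$
Since $P(X_i=X_i')\le\max_mP(X_i=m)$, we obtain
$$\prod_i\max_mP(X_i=m)\ge1-4t.\tag{3}$$

Partial sums of copies of $Z_{j-1}$ strictly increase, so they visit any $m\ge1$ at most once. Therefore
$$P(Y_j=m)\le\max_{k\ge1}P(B_j=k)\le1-c_0.$$
Suppose $P(Y=m)\ge1-c_0/6$ for some $m\ge1$. By (3), the largest atom of each $Y_j$ is then at 0, and $P(Y=0)\ge1-2c_0/3$. This is impossible. We have proved (a) in the stronger form $P(Y=m)<1-c_0/6$.

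If $P(Z_j=m)\ge1-c_0/6$ for some $m\ge2$, then (2) with $\rho=e^{-1/m}$ contradicts this stronger form. Now suppose the sum in (b) has an atom of mass at least $1-c_1$. By (3), the largest atom of $Z_j$ is at 1, and the sum equals $k$ with probability at least $1-4c_1$. So the atom is at $k$. ∎

**Lemma 3.** Let $r\ge1$. If $\omega\equiv P(Y\notin\{0,r\})\le c_1/2$, then $\sum_jP(B_j\notin\{0,r\})\le C\omega$, where $j$ runs over the summands of $Y$.

**Proof.** Lemma 2(a) gives $P(Y=0)\ge c_1/2$. The events that $Y_j\notin\{0,r\}$ while all other summands vanish are disjoint. Hence
$$\omega\ge\frac{c_1}2\sum_jP(Y_j\notin\{0,r\}).$$
Lemma 2(b) gives $P(Y_j\notin\{0,r\})\ge c_1P(B_j\notin\{0,r\})$. ∎

**Proposition 1.** Fix $\kappa\in(0,2)$. Every $T\in\mathcal T_L$ and every odd $n\ge3$ satisfy
$$[T]_n\le C_\kappa\sum_{k\ne1,n}[T]_k+C_\kappa Le^{-\kappa n}.$$

**Proof.** Put $r=n-1$. Since $P(Y\ne0)\le\sum_jP(B_j\ne0)$, Lemmas 1(b) and 3 give
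$$P(Y\ne0)\le CP(Y\notin\{0,r\})+CLe^{-\kappa n}.\tag{4}$$
When the hypothesis of Lemma 3 fails, (4) holds trivially for large $C$. Applying (4) to the variable in (2), with $\rho=e^{-1/n}$, proves the proposition for $T=F_l$.

By linearity, it remains to treat $T_l/T_l(1)$. This is the pgf of $X+Y$, where $X$ has pgf $F_l$ and is independent of $Y=\sum_{j>l}Y_j$. We may assume that $\omega\equiv P(X+Y\notin\{1,n\})<c_1$.

Some value $x$ of $X$ has $P(x+Y\in\{1,n\})\ge1-\omega$. We cannot have $x=0$, because $\mathbb E(-1)^Y\ge0$. If $x\ge2$, Lemma 2(a) forces $x=n$. So $x\in\{1,n\}$, and in either case $P(Y\notin\{0,r\})\le\omega$.

Now (4) bounds $P(Y\ne0)$ by $C\omega+CLe^{-\kappa n}$. Also $P(X\notin\{1,n\})\le\omega+P(Y\ne0)$, so the case already proved gives a bound of the same form on $P(X=n)$. Finally, $P(X+Y=n)\le P(X=n)+P(Y\ne0)$. ∎

### 2.3 Every layer adds new kernels

**Theorem 1** (Strict depth hierarchy). Fix $L\ge1$ and let $r$ be even and sufficiently large. Take a bias-free network with $L+1$ hidden layers and unit weight variance, whose activation is the unit-norm increasing polynomial
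$$\phi(z)\propto z+\frac{\mu_r}{\sqrt{r+1}}\,h_{r+1}(z).$$
Its NNGP kernel $K$ has positive uniform distance on $[0,1]$ from $\mathcal M_L$.

**Proof.** Write $\mu=\mu_r$, and let implied constants depend only on $L$. The activation is increasing because $\phi'\propto1+\mu h_r\ge0$.

In this network $B_j\in\{0,r\}$, with $P(B_j=r)=\mu^2/(1+\mu^2)$, and $P(Z_j\ne1)=O(\mu^2/r)$. So the variable $Y$ with pgf $K'/K'(1)$ satisfies
$$P(Y=r)=(L+1)\mu^2+O(\mu^4),\qquad P(Y\notin\{0,r\})=O(\mu^4).\tag{5}$$

Suppose kernels in $\mathcal M_L$ converge to $K$ on $[0,1]$. By Vitali's theorem, they converge locally uniformly in the unit disc. Fix $\rho$ close enough to 1, and tilt a sufficiently late member of the sequence. This produces an $L$-layer monotone network whose variable $Y=Y_1+\dots+Y_L$ also satisfies (5).

For that network, $P(Y=r)\le\sum_jP(B_j\ne0)$. Lemma 3 and Lemma 1(c), with $\eta=1/(2L)$, therefore give
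$$(L+1)\mu^2\le(L+\tfrac12)\mu^2+O(e^r\mu^4).$$
By (1), $e^r\mu^2\to0$, so this is false for large $r$. ∎

### 2.4 The size of the gap

Our next targets have coefficients only on an arithmetic progression. The following lemma shows that a kernel with nearly the same values must have little weight away from the first two terms of the progression.

**Lemma 4.** Let $r\ge4$ and $n=r+1$. Let $K=\sum_{j\ge0}m_j\xi^{1+jr}$ and $\tilde K$ be kernels with $|K-\tilde K|(e^{-t/r})\le\zeta(1+t)$ for all $t>0$. Then, for every $J\ge2$,
$$1-[\tilde K]_1\ge\frac{1-m_0}4-C\zeta,$$
$$\sum_{k\ne1,n}[\tilde K]_k\le C\Big(\sum_{j\ge2}m_j+r^2J^6\sum_{j>J}m_j+r^2J^9\zeta\Big).$$

**Proof.** For $J\ge0$, define
$$W_J(x)=\Big(\frac x{x+1}\prod_{j=1}^J\frac{x-j}{x+j}\Big)^2.$$
By partial fractions, $W_J(x)=1+\int_0^\infty e^{-xt}w_J(t)\,dt$ on $\operatorname{Re}x>-1$, for some function $w_J$.

On the line $\operatorname{Re}x=-1/2$, telescoping gives $|W_J|\le(2J+1)^2$. Also $|W_J-1|\le C(J+1)^2/|x|$ when $|x|\ge4(J+1)^2$. Plancherel's theorem therefore gives $\|e^{t/2}w_J\|_2\le C(J+1)^3$. Put $x_k=(k-1)/r$. By Cauchy–Schwarz,
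$$\Big|\sum_k([\tilde K]_k-[K]_k)W_J(x_k)\Big|=\Big|\int_0^\infty w_J(t)e^{t/r}(\tilde K-K)(e^{-t/r})\,dt\Big|\le C(J+1)^3\zeta.\tag{6}$$

We have $W_0(0)=0$, $W_0\le1$ on $[-1/4,\infty)$, and $W_0\ge1/4$ on $[1,\infty)$. So (6) with $J=0$ gives the first claim.

Next, $W_J$ vanishes at $0,\dots,J$ and is at most 1 on $[0,\infty)$. Hence $\sum_k[K]_kW_J(x_k)\le\sum_{j>J}m_j$. For $x_k\ge3/2$, we have $W_1(x_k)\ge c$. For the remaining $k\ne1,n$,
$$W_J(x_k)\ge\frac c{r^2}\prod_{j=2}^J\Big(\frac{j-3/2}{j+3/2}\Big)^2\ge\frac c{r^2J^6}.$$
Applying (6) to the nonnegative functions $W_1$ and $W_J$ gives the second claim. ∎

**Theorem 2** (Lower bound). For each $\eta>0$ there is $c>0$ such that the following holds for all large $L$. Put $\ell=\log L$. There is a bias-free network with at most $L^{1+\eta}$ hidden layers, all using the same odd increasing polynomial, whose NNGP kernel $K$ and normalized standard NTK $\Theta$ satisfy, for every $\tilde K\in\mathcal T_L$,
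$$\Delta_{[0,1)}(K,\tilde K)\ge\frac c{\ell^2(\log\ell)^9},$$
$$\sup_{[0,1]}|K-\tilde K|\ge\frac c{\ell^3(\log\ell)^9},\qquad\sup_{[0,1]}|\Theta-\tilde K|\ge\frac c{\ell^2(\log\ell)^9}.$$

**Proof.** Let $n$ be the least odd integer above $(1+\eta/2)\ell/2$, and put $r=n-1$. Fix $\kappa<2$ close enough to 2 that $Le^{-\kappa n}\le e^{-cn}$. For a constant $\theta\in(0,1/16]$ to be chosen, set
$$D=\lfloor L^{1+\eta}\rfloor,\qquad\delta=\frac\theta{nD},\qquad\phi(z)=\sqrt{1-\delta}\,z+\sqrt\delta\,h_n(z).$$
By (1), $D\mu_r^2\to\infty$, so $\phi'=\sqrt{1-\delta}+\sqrt{\theta/D}\,h_r>0$ for large $L$. Take $D$ layers with this activation. Each has kernel $f(\xi)=(1-\delta)\xi+\delta\xi^n$.

Both $K$ and $\Theta$ have the form $\sum_jm_j\xi^{1+jr}$. We claim that, with $s=1/n$ for $K$ and $s=1$ for $\Theta$,
$$1-m_0\ge s\theta/5,\qquad m_j\le2s(4\theta)^j\quad(j\ge1).\tag{7}$$

Let $R=1/(4\theta)$, $y_0=R^{1/r}$ and $y_{i+1}=f(y_i)$. Then $y_{i+1}\le y_i\exp(\delta y_i^r)$. Induction on $i\le D$ gives $y_i\le y_0e^{2i\delta R}\le y_0e^{1/(2n)}$ and $y_i^r\le2R$.

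For $K$, we have $m_0=(1-\delta)^D$ and
$$\sum_{j\ge1}m_jR^j\le e^{1/(2n)}-m_0\le2/n.$$
These give (7).

For $\Theta$, we have $f'(y_i)\le1+2n\delta R$, so $T_l(y_0)/y_0\le e^{1/2+1/(2n)}\le2$. Moreover, $[T_l]_1\le1$. The values $T_l(1)=(1+r\delta)^{D-l}$ have average at least $1+r\delta D/2\ge1+\theta/4$. These bounds give (7) for $\Theta$.

Now apply Lemma 4 to either target, with $J=\lceil3\log n\rceil$, and apply Proposition 1 to $\tilde K$. Together they give
$$\frac{s\theta}{20}\le C\big(s\theta^2+sn^2J^64^{-J}+n^2J^9\zeta+e^{-cn}\big),$$
where $C$ does not depend on $\theta$. Fix $\theta$ small. For large $L$, we conclude that
$$\zeta\ge cs\,n^{-2}(\log n)^{-9}.$$

The uniform error is a valid choice of $\zeta$, which proves the last two bounds. For the first, suppose $\Delta\equiv\Delta_{[0,1)}(K,\tilde K)\le1$. Then $|K-\tilde K|\le2\Delta(1-K)$. Since $1-K(e^{-t/r})\le K'(1)t/r\le e^\theta t/r$, we may take $\zeta=C\Delta/n$. ∎

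### 2.5 A procedure for compressing a deep monotone network

We now prove the matching upper bound. The procedure keeps the strongly nonlinear layers and replaces each long stretch of nearly linear layers by a short one.

Throughout this section, $N$ is a large integer and
$$\epsilon=N^{-2},\quad M=N^5,\quad\delta=e^{-5N},\quad I=[-1+\epsilon,1),\quad q_k(y)=(1-y^{k-1})^2.$$
We use the hyperbolic distance $d(y,y')=2|\operatorname{artanh}y-\operatorname{artanh}y'|$, which bounds $|\log\frac{1\pm y}{1\pm y'}|$ for both signs. Every kernel maps $I$ into $I$. By the Schwarz–Pick lemma, every kernel is 1-Lipschitz for $d$.

**Lemma 5.** Let $k\ge2$. Let $X\ge0$ be an integer variable with $|\mathbb EX-k|\le C\epsilon k$ and $\mathbb E(X-k)^2\le C\epsilon k^2$. Put $\lambda=(k-1)/(\mathbb EX-1)=1+O(\epsilon)$. Then
$$|\lambda(\mathbb Ey^X-y)-(y^k-y)|\le C'\epsilon\,q_k(y)$$
on $[0,1]$. If $X$ always has the parity of $k$, this holds on $[-1,1]$.

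**Proof.** Write $y=e^{-s}$ and $q=\min(1,k^2s^2)$, so that $q\le Cq_k(y)$. Define $H(j)=y^j-y$ if $ks>1$, and $H(j)=y^j-y+ys(j-1)$ otherwise. By the choice of $\lambda$, the error equals $|\lambda\mathbb EH(X)-H(k)|$ in both cases. It therefore suffices to check that, for $j\ge0$,
$$|H(k)|\le q,\qquad|H'(k)|\le q/k,\qquad|H(j)-H(k)-H'(k)(j-k)|\le Cq\frac{(j-k)^2}{k^2}.$$

If $ks\le1$, these follow from $H(1)=H'(1)=0$ and $0\le H''\le s^2$. If $ks>1$, the first two are immediate. The third follows from $H''\le s^2e^{-ks/2}\le C/k^2$ when $j\ge k/2$. When $j<k/2$, its left side is at most 2.

Now assume the parity condition and replace $y$ by $-y$. For odd $k$, both sides are unchanged. For even $k$, the error changes by at most $2|\lambda-1|$, while $q_k(-y)\ge1$. ∎

We treat degrees below $M$ with truncated Hermite polynomials.

**Lemma 6.** For $2\le k<M$, there is a unit-norm function $\psi_k\perp h_0,h_1$ with Lipschitz constant at most $e^{2N}$, such that $\tau_{\psi_k}$ is the pgf of a variable satisfying all the hypotheses of Lemma 5, including parity.

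**Proof.** Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to 1 on $|x|\le\sqrt N$ and to 0 on $|x|\ge2\sqrt N$. We may arrange that
$$|\chi'|\le C\min(N^{-1/2},|x|/N),\qquad|\chi''|\le C/N.$$
Put $v=\chi e_k$ and $m=\min(1,N/k)$. By (H1), $\|v\|^2\ge cm$.

The operator $\mathcal N=-\partial_x^2+x^2/4-1/2$ satisfies $\mathcal Ne_j=je_j$. Direct calculation and integration by parts give
$$(\mathcal N-k)v=-2\chi'e_k'-\chi''e_k,\qquad\langle v,(\mathcal N-k)v\rangle=\|\chi'e_k\|^2.$$
The Hermite recurrences give $\|xe_k\|^2+\|e_k'\|^2\le Ck$ and $\|xe_k'\|^2\le Ck^2$. Hence
$$\|\chi'e_k\|^2\le C\epsilon km,\qquad\|(\mathcal N-k)v\|^2\le C\epsilon k^2m.$$

The distribution $\langle v,e_j\rangle^2/\|v\|^2$ is the normalized Hermite spectrum of $\chi h_k$, and we have shown that it has the required moments. It has the required parity because $\chi$ is even. By Chebyshev's inequality, its mass on $\{0,1\}$ is $O(\epsilon)$. Remove those two components and normalize to obtain $\psi_k$; the moment bounds persist. Cramér's inequality and $h_k'=\sqrt k\,h_{k-1}$ bound the Lipschitz constant by $CMe^N\le e^{2N}$. ∎

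A single sum of exponentials handles all higher degrees at once.

**Lemma 7.** Let $A$ be a nondecreasing kernel with $A(0)=0$, $A'(1)\le2$ and $A''(1)\le1$. There are kernels $g_k$, for $k\ge M$, with the following properties.

(a) $|g_k(A(y))-y^k|\le C\epsilon q_k(y)$ on $I$.

(b) For every kernel $g(y)=a_0+py+\sum_{k\ge M}a_kg_k(y)$ with nonnegative weights, some monotone layer $\hat g$ satisfies $1-\hat g=(1+O(e^{-N^2}))(1-g)$ on $[-1,1]$.

Consequently, any kernel with no terms of degrees $1,\dots,M-1$ is within distortion $C\epsilon$ on $I$ of a monotone layer.

**Proof.** Let $\nu=A'(1)\in[1,2]$ and $\beta_i=(M/\nu)(1+1/N)^i$ for $i\ge0$. Round $k/\nu$ randomly to one of its two neighboring grid points, preserving the mean. Call the result $\Lambda_k$, and set $g_k(y)=\mathbb Ee^{-\Lambda_k(1-y)}$.

Then $g_k\circ A$ is a mixed compound Poisson pgf with mean $k$ and variance at most $\epsilon k^2+3k\le2\epsilon k^2$. Lemma 5 proves (a) for $y\ge0$. For negative $y\in I$, we have $0\le g_k(A(y))\le e^{-M/2}$, $|y|^k\le e^{-\epsilon M}$ and $q_k(y)\ge1/4$. So (a) holds there too.

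For (b), put $v=1-y$ and write
$$1-g(y)=pv+\sum_ip_i(1-e^{-\beta_iv}),\qquad p+\sum_ip_i\le1.$$
Consider the increasing function
$$\phi(z)=\sqrt p\,z+\sum_i\sqrt{p_i}\,E_i(z),\qquad E_i(z)=e^{\sqrt{\beta_i}z-\beta_i}.$$
For $i\ne j$, the inner products of the unit vectors $E_i$ are
$$\Gamma_{ij}=e^{-(\sqrt{\beta_i}-\sqrt{\beta_j})^2/2}\le e^{-N^3(i-j)^2/36},$$
so the series converges in $L^2$.

Let $V$ be the symmetric bilinear form with $V(\phi,\phi)=\tau_\phi(1)-\tau_\phi(y)$. Gaussian integration gives
$$V(z,z)=v,\quad V(z,E_i)=v\sqrt{\beta_i}\,e^{-\beta_i/2},\quad V(E_i,E_j)=\Gamma_{ij}\big(1-e^{-\sqrt{\beta_i\beta_j}\,v}\big).$$
For $0<v\le2$, rescale this matrix to have unit diagonal. Its off-diagonal entries are then at most $2\sqrt{\beta_i}e^{-\beta_i/2}$ and $(1+1/N)^{|i-j|/2}\Gamma_{ij}$, respectively. They sum to at most $e^{-N^2}$ in each row. By the Schur test,
$$|V(\phi,\phi)-(1-g(y))|\le e^{-N^2}(1-g(y)).$$
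Taking $y=0$ shows that $\operatorname{Var}\phi\le1+e^{-N^2}$. Divide $\phi$ by $(1+e^{-N^2})^{1/2}$ and add a constant to make its norm 1. The resulting layer proves (b).

For the last assertion, take $A(y)=y$ and $p=0$, and note that $q_k(y)\le8(1-y^k)$ on $I$ for $k\ge M$. ∎

We will make exponentially many replacements, so their errors must not simply add. The next proposition achieves this by showing that the main error of a replacement is at most $O(\epsilon)$ times the amount by which the replaced block contracts $d$.

**Proposition 2.** Let $f=\sum_ka_ky^k$ be any kernel with $a_1\ge1-\delta$. There is a composition $\tilde f$ of at most $M$ monotone layers such that, whenever $y,y'\in I$ and $d(y,y')\le1$,
$$d(f(y),\tilde f(y'))\le\max\{d(y,y'),\,C\epsilon\}+C\delta^2M^2/\epsilon.$$

**Proof.** *Construction.* For $2\le k<M$, let $\psi_k$ and $\lambda_k$ be as in Lemmas 6 and 5. The activation
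$$\sqrt{1-\lambda_ka_k}\,z+\sqrt{\lambda_ka_k}\,\psi_k(z)$$
is increasing, because $\sqrt{2\delta}\,e^{2N}\to0$. Its kernel is $y+v_k(y)$, where $v_k(y)=\lambda_ka_k(\tau_{\psi_k}(y)-y)$. Let $A$ be the composition of these layers.

Each $v_k$ vanishes at 1 and is $4Ma_k$-Lipschitz. Thus all intermediate values in the composition lie within $CM\delta(1-y)$ of $y$, and
$$A(y)=y+\sum_{2\le k<M}v_k(y)+O(\delta^2M^2(1-y)).$$
Also $A(0)=0$, $A'(1)=1+O(M\delta)$ and $A''(1)=O(M^2\delta)$, so Lemma 7 applies. Use it with the weights $a_0$, $a_k$ for $k\ge M$, and $p=\sum_{1\le k<M}a_k\ge1-\delta$. Set $\tilde f=\hat g\circ A$. We have
$$g(A(y))-f(y)=p(A(y)-y)-\sum_{2\le k<M}a_k(y^k-y)+\sum_{k\ge M}a_k\big(g_k(A(y))-y^k\big).$$
Since $1-y\le2(1-f(y))$, Lemmas 5–7 give
$$|\tilde f(y)-f(y)|\le C\epsilon\sum_{k\ge2}a_kq_k(y)+C\delta^2M^2(1-f(y))\quad\text{on }I.\tag{8}$$

*Contraction.* Define $\Omega(y)=\sum_{k\ge2}a_kq_k(y)/(1-f(y)^2)$. Observe that
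$$1-f(y)^2-|f'(y)|(1-y^2)\ge\big[f(y^2)-f(y)^2\big]+\sum_{k\ge2}a_k\big[1-y^{2k}-k|y|^{k-1}(1-y^2)\big].$$
The first bracket equals $\sum_{j<k}a_ja_k(y^j-y^k)^2$, which is at least $a_1y^2\sum_{k\ge2}a_kq_k(y)$. The other brackets are nonnegative by the AM–GM inequality. For $|y|\le1/2$, they are at least $(1-y^2)(1-|y|)^2\ge3/16$. Treating $|y|\ge1/2$ and $|y|\le1/2$ separately, we obtain
$$\frac{|f'(y)|(1-y^2)}{1-f(y)^2}\le1-c\,\Omega(y).\tag{9}$$
The left side is the local Lipschitz constant of $f$ for $d$. In particular, $\Omega\le1/c$.

Apply Schwarz–Pick to $y\mapsto y^{k-1}$ and to $f$. This shows that $\Omega$ varies by a factor of at most $e^4$ over a hyperbolic distance of 1. Integrating (9) therefore gives
$$d(f(y),f(y'))\le(1-c'\Omega(y'))\,d(y,y').$$

*Combination.* Since $1+f\ge\epsilon$ on $I$, (8) bounds $|\tilde f-f|/(1-f^2)$ by $C\epsilon\Omega+C\delta^2M^2/\epsilon$. This is at most $1/4$ for large $N$, so
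$$d(f(y'),\tilde f(y'))\le C\epsilon\,\Omega(y')+C\delta^2M^2/\epsilon.$$
Add the last two displays. Apart from its final term, the sum is a convex combination of $d(y,y')$ and $C\epsilon/c'$. ∎

**Theorem 3** (Upper bound). There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1/2)$, every depth $D$ and every $K\in\mathcal M_D$, there is $\tilde K\in\mathcal M_L$ with
$$L\le\exp(C\epsilon^{-1/2}),\qquad\Delta_{[-1+\epsilon,1)}(K,\tilde K)\le\epsilon.$$

**Proof.** After adjusting constants, it suffices to obtain distortion $C\epsilon$ on $I$ with at most $e^{6N}$ layers, where $\epsilon=N^{-2}$. Recall that $u_l=1-F_l(0)$, and define
$$f_l^\circ(y)=\frac{f_l(1-u_{l-1}+u_{l-1}y)-(1-u_l)}{u_l},\qquad t_l=1-[f_l^\circ]_1.$$
The $f_l^\circ$ are kernels vanishing at 0. Their composition $K^\circ$ satisfies $1-K=u_D(1-K^\circ)$.

*Case 1: $\sum_lt_l>N$.* On $[0,1)$ we have $f_l^\circ(y)\le y-t_ly(1-y)$. Thus $f_l^\circ$ multiplies the odds $y/(1-y)$ by at most $1-t_l/2$. It follows that $K^\circ(1-1/M)\le Me^{-N/2}$, so $K^\circ$ has mass at most $4Me^{-N/2}$ below degree $M$.

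Moving this mass to degree 0 changes $1-K^\circ(y)$ by at most $4M^2e^{-N/2}(1-y)$. Meanwhile $1-K^\circ(y)\ge(1-y)/8$ on $I$. The distortion is therefore $O(\epsilon)$, and by Lemma 7 one layer suffices.

*Case 2: $\sum_lt_l\le N$.* Put $u_*=N^{-7}$. Let $m$ be the first index with $u_m\le u_*$, or let $m=D$ if there is none. For $1\le l\le m$, put $b_l=\sum_{k\ge2}[f_l]_k$.

For $k\ge2$, the terms of degree at least 2 in $(1-u+uy)^k$ have total mass at least $u^2$. Hence $t_l\ge u_*^2b_l$. Also $u_l\le[f_l]_1u_{l-1}+b_l$, which gives
$$u_*(1-[f_l]_1)\le u_{l-1}-u_l+b_l.$$
Summing over $l$, we obtain
$$\sum_{l=1}^m(1-[f_l]_1)\le u_*^{-1}(1+Nu_*^{-2})\le2N^{22}.$$

Among the first $m$ layers, keep those with $1-[f_l]_1>\delta/2$. Cut each run of the remaining layers into consecutive blocks over which $1-[f_l]_1$ sums to at most $\delta$. Do this greedily, so that the sum exceeds $\delta/2$ in every block except possibly the last of a run. There are $O(N^{22}/\delta)$ kept layers and blocks in total.

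The linear coefficient of a composition is at least the product of the linear coefficients. So each block satisfies the hypothesis of Proposition 2. Keep $F_0$ and replace every block as in that proposition. This gives a monotone network of depth $O(MN^{22}/\delta)\le e^{6N}-1$. By induction over the kept layers and blocks, its kernel $\tilde F$ satisfies
$$d(F_m(\xi),\tilde F(\xi))\le C\epsilon+CN^{22}\delta M^2/\epsilon\le C'\epsilon\quad(\xi\in I).$$

If $m=D$, we are done. Otherwise, let $Q=f_D\circ\dots\circ f_{m+1}$. By Schwarz–Pick, $Q\circ\tilde F$ has distortion $O(\epsilon)$ from $K$ on $I$. Since $1-F_m\le2u_*$, the map $Q$ is evaluated only at points with $1-y\le4u_*$. At these points,
$$1-y^k=(1+O(\epsilon))\,\frac kM(1-y^M)\qquad(1\le k<M).$$
Move a fraction $k/M$ of each such coefficient $[Q]_k$ to degree $M$, and move the rest to degree 0. This adds distortion $O(\epsilon)$. Lemma 7 then replaces the modified $Q$ by one monotone layer. ∎

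**Corollary.** Let $L(\epsilon)$ be the least $L$ such that the NNGP kernel of every monotone network is within distortion $\epsilon$ on $[-1+\epsilon,1)$ of a kernel in $\mathcal M_L$. For small $\epsilon$,
$$\frac{c\,\epsilon^{-1/2}}{(\log(1/\epsilon))^{9/2}}\le\log L(\epsilon)\le C\epsilon^{-1/2}.$$

**Proof.** The upper bound is Theorem 3. The lower bound follows by inverting the first inequality of Theorem 2. ∎

## 3 Discussion

The equivalence of deep and shallow kernels in [4] depends on nonmonotone activations. With them, one hidden layer reproduces every kernel exactly. Without them, the required depth is unbounded and grows as $\exp(\epsilon^{-1/2+o(1)})$ in the sense of the corollary. The reason is that one monotone layer can put only exponentially small weight on an isolated high degree, while many layers can accumulate it.

Some gaps remain. The bounds in the corollary differ by a logarithmic factor in the exponent. If NNGP error is measured uniformly instead of by distortion, Theorems 2 and 3 place the power of $1/\epsilon$ only between $1/3$ and $1/2$. Our upper bound does not cover nearly antipodal inputs or the NTK of a fully trained network.

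Our hard examples use engineered, nearly linear activations, and our conclusions concern kernels rather than test error. We do not settle whether the kernels of deep ReLU or erf networks in particular can be realized exactly by one monotone layer.
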